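# Stable Assignment in Square-Root Parallel Time by Relaxation and Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxation methods for assignment and network flow problems let every node iterate on its own, but a run may still contain a very long chain of dependent iterations. We show that for assignment problems the outcome can be computed much faster, even when costs are replaced by arbitrary strict rankings. The problem is then bipartite stable matching. For a graph with $N$ nodes and $A$ arcs, we give a deterministic algorithm that uses polynomially many processors with shared memory and finds the person-optimal stable assignment in time $\min\{N^{1/2},A^{1/3}\}$, up to logarithmic factors. The best previous bound, due to Feder, Megiddo and Plotkin, is $A^{1/2}$. For the marriage problem with $n$ men, $n$ women and complete lists, the time drops from about $n$ to about $\sqrt n$. The algorithm combines a way of interleaving up and down iterations, which carries out a whole run in polylogarithmic time, with a form of scaling that needs no numerical costs. We also obtain a bound for flow problems with nonlinear price relations, using a number of processors polynomial in the capacities and the number of price levels.

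**Key Words:** Stable matching; network flows; relaxation; scaling; parallel algorithms; complexity.

## 1. Introduction

Let $G$ be a bipartite graph with $N$ nodes, called *persons* and *objects*, and $A$ arcs. Parallel arcs are allowed. Each node ranks its incident arcs in a strict order. An *assignment* is a set $M$ of arcs with no common ends. An arc $e\notin M$ *blocks* $M$ if each end of $e$ is unassigned or prefers $e$ to its arc in $M$. We study the problem

$$\text{find an assignment that no arc blocks.}\tag{SA}$$

Such an assignment is called *stable*. We assume that the input has no isolated nodes, so $N\le 2A$.

Problem (SA) is solved by a relaxation method. In an *up iteration*, an unassigned person offers the best arc he has not yet tried, and the object keeps the better of this arc and the one it holds. The order of the iterations does not matter. They always end at the *person-optimal* stable assignment, which is best for all persons simultaneously [2], [4].

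The $\varepsilon$-relaxation method of Bertsekas and Eckstein [1] has the same structure. Given an assignment problem with costs, introduce one arc for each person, object, and price in a range of multiples of $\varepsilon$. Let objects prefer high prices, and let persons prefer a low sum of cost and price. Stability then implies $\varepsilon$-complementary slackness, and the up iterations form an auction (cf. [3]). Other rankings describe taxes, budgets and other nonlinear effects of price.

The aim in [1] was massive parallelism. Freedom in ordering the iterations does not by itself give a speedup, however, since a single unit of surplus may be passed along for most of the run. For linear costs this difficulty has been overcome by other means. With polynomially bounded data, determinants give randomized polylogarithmic time [9], and interior point methods give time about $\sqrt N$ with far less work [10], [11]. Both approaches rely on a cost function, as does the scaling in [1]. General rankings do not provide one.

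For general rankings, the best parallel bound known to us is that of Feder, Megiddo and Plotkin [5]. It is $\tilde O(\sqrt A)$ time with polynomially many processors, where $\tilde O$ hides powers of $\log A$. With complete lists this is linear in $N$. Mayr and Subramanian [6] had earlier obtained a square-root bound for comparator circuits, which form an acyclic special case. Stable marriage is complete for the class CC defined by these circuits, and is conjectured not to be solvable in polylogarithmic time [6]–[8]. Much faster algorithms exist if a fraction of the arcs may block [12], [13]. Recent work on $\ell_1$-contractions [14] solves related fixed point problems in polynomial time, but concerns sequential complexity.

Our main result (Proposition 6) is that *the person-optimal stable assignment can be computed exactly and deterministically in time*

$$\tilde O\big(\min\{N^{1/2},\,A^{1/3}\}\big)$$

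*with polynomially many processors.* This improves on [5] at every density. For complete lists the bound is $\tilde O(A^{1/4})$. Section 7 gives a consequence for network flows. The algorithm is for a shared-memory machine (PRAM). It is neither distributed nor work-efficient, and it does not improve the bounds for linear costs cited above.

The first idea concerns up and down iterations. It is noted in [1] that mixing them arbitrarily may prevent termination. We give an interleaving in which a unit of deficit follows a unit of surplus, and whose intermediate states can all be computed at once from a record of an earlier run. Thus a deleted node can be restored in polylogarithmic time, however many iterations this sets off (Section 3).

The second idea is a substitute for cost scaling. A fractional solution that nearly satisfies complementary slackness puts a numerical scale on every ranking. On that scale half of the problem can be discarded, at the price of deleting a few nodes. A suitably centered fractional solution also locates the middle of a run without executing it (Section 4). The two halves of the run are computed simultaneously, and the deleted nodes are then restored.

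Several ingredients are borrowed. The switching network of Section 2 is essentially that of [7]. Its cycles include the rotations of [15], and Lemma 1 is the familiar commutation property of cycle popping and heaps of cycles [16], [17]. Complementarity for fractional stable matchings appears in [5], [18], and rounding by quantiles in [19]. Comparing solutions through the functions $(z-\gamma)_+$ is a device of Kruzhkov [20]. The iteration in Section 6 is related to the implicit multiplicative methods of [21]. Balancing an approximate phase against single corrections goes back to [22], and was used to reach the exponent $1/3$ for unit-capacity flows in [23].

We call a computation *fast* if it takes polylogarithmic time with polynomially many processors. Sorting, transitive closure, following pointers, rational arithmetic and matrix inversion are fast [24], [25]. In all bounds, $N$ and $A$ refer to the input graph.

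## 2. Stability Conditions and Schedules

A *stack system* is a directed multigraph, possibly with loops, in which the edges leaving each vertex are totally ordered. We speak of its *vertices* and *links*, and reserve *nodes* and *arcs* for $G$. A set of links is

- a *prefix* if at each vertex it contains an initial segment of the order;
- *balanced* if at each vertex it has equally many entering and leaving links.

A sequence of sets partitioning the links is *compatible* if each of its initial unions is a prefix. A *schedule* is a compatible sequence of simple directed cycles.

For cycles $C_a,C_b$ of a compatible sequence, write $C_a\prec C_b$ if $a<b$ and they share a vertex, and extend $\prec$ by transitivity. An *ideal* is a set of cycles closed downward under $\prec$. We identify an ideal with the union of its cycles.

**Lemma 1:** Let $C_1,\dots,C_q,Q$ be compatible, where the $C_a$ are simple cycles and $Q$ is a simple path, possibly with no links.

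(a) Let $U$ be an ideal, and let $C$ be a simple cycle that uses, at each of its vertices, the first link outside $U$. Then $C$ is one of the $C_a$, and $U\cup C$ is an ideal.

(b) If $Q$ has no links, the balanced prefixes are exactly the ideals.

**Proof:** A union of the $C_a$ is a prefix if and only if it is an ideal.

(a) Let $X$ be the first member of the sequence, not in $U$, that has a link leaving a vertex of $C$. Every such link of $X$ is the first link outside $U$ at its vertex, so it belongs to $C$. If $X$ is a cycle, following it shows that $X=C$. If $X=Q$, then $C\subseteq Q$, which is impossible.

(b) Suppose a balanced prefix $W$ properly contains an ideal $U$. Then $W\setminus U$ is balanced, so its first links contain a cycle. Add this cycle to $U$ by (a), and repeat, starting from $U=\emptyset$. **Q.E.D.**

Number the nodes of $G$ from $1$ to $N$, persons first. We associate with $G$ a stack system whose vertices are the arcs of $G$ and a *root* $o$. A node with ranking $e_1,\dots,e_d$, best first, contributes its own *line* of links

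$$o\to e_1\to\cdots\to e_d\to o .$$

The line is a loop if $d=0$. At a vertex $e$, the outgoing link of the object comes before that of the person. At the root, links are ordered by node number. By a schedule of $G$ we mean a schedule of this system.

At *stage* $k$, where $0\le k\le N$, a person is *present* if his number is at most $k$. An object is present if its number exceeds $k$. Let $G^k$ be the subgraph on the present nodes. For an assignment $M$ of $G^k$, let $W(k,M)$ consist of

- the line of each present person up to his arc in $M$, or his whole line if he is unassigned;
- the line of each assigned object from its arc in $M$ onward;
- the whole line of each absent object.

**Proposition 1:** The map $M\mapsto W(k,M)$ is a bijection from the stable assignments of $G^k$ to the balanced prefixes having exactly $k$ links that leave the root.

**Proof:** At $e\in M$, the set $W(k,M)$ contains just the entering link of the person and the leaving link of the object. At $e\notin M$, it contains both links or neither link of each line. Hence it is balanced. It fails to be a prefix exactly when, at some $e\notin M$, it contains the person's links but not the object's. This says that $e$ is an arc of $G^k$ blocking $M$.

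Conversely, let $W$ be a balanced prefix. At each $e$, the object's leaving link is in $W$ exactly when at least one entering link is. The person's leaving link is in $W$ exactly when both entering links are. So $W$ contains an initial part of each person's line and a final part of each object's line. The former ends at $e$ exactly when the latter begins at $e$. These arcs form an assignment $M$ with $W=W(k,M)$. **Q.E.D.**

A schedule therefore solves (SA). Take the smallest ideal containing the first link of every person. It contains the first link of no object. By Lemma 1 and Proposition 1, it corresponds to the stable assignment of $G$ in which each person's part of his line is shortest. This is the person-optimal assignment.

Let $M$ be stable in $G^k$, and let $W=W(k,M)$. The *lower half* $G^-$ consists of $M$ and the arcs having both leaving links in $W$. The *upper half* $G^+$ consists of $M$ and the arcs having neither. Both halves keep all nodes and inherit the rankings. By stability, each arc of $M$ is its object's first choice in $G^-$ and its person's first choice in $G^+$.

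**Lemma 2:** A schedule of $G$ can be computed fast from schedules of $G^-$ and $G^+$.

**Proof:** The assignment $M$ is stable at stage $k$ in both halves, so it defines balanced prefixes $W^-$ and $W^+$ in their systems. By Lemma 1(b) these are ideals.

At an arc belonging to neither half, $W$ contains just the object's two links, and its complement contains just the person's two links. Hence $W$ is obtained from $W^-$ by subdividing links. Likewise the complement of $W$ is a subdivision of the complement of $W^+$. List the cycles of the first schedule that lie in $W^-$, then those of the second that lie outside $W^+$, and subdivide. **Q.E.D.**

## 3. Interleaving Up and Down Iterations

For a node set $D$, let $G-D$ be the graph obtained by deleting all arcs incident to $D$. The nodes of $D$ remain as isolated nodes.

**Proposition 2:** For any node $v$, a schedule of $G$ can be computed fast from a schedule of $G-\{v\}$.

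This follows from a lemma about arbitrary stack systems.

**Lemma 3:** Let $P,C_1,\dots,C_q,Q$ be a compatible sequence. Suppose the $C_a$ are simple cycles, $P$ is a simple path from $t$ to $s\ne t$, and $Q$ is a simple path from $s$ to $t$. Then a schedule can be computed fast.

**Proof:** *Up iterations.* Let $Y$ be the system with $P$ removed. Put a unit of surplus at $s$, and repeatedly push it along the first unused link of $Y$. Counting entering and leaving links shows that it can stop only at $t$. Erase each loop of this walk as it closes. The used links then consist of a set $U$ of erased loops and a simple path $R$ from $s$ to the current vertex. At all times:

(i) $U$ is an ideal of the cycles $C_a$, and each link of $R$ is the first link of $Y\setminus U$ at its vertex.

(ii) $U$ is the downward closure of those of its cycles that meet $R$.

Property (i) follows by induction from Lemma 1(a). For (ii), a newly erased loop meets the remaining path. It also lies above every earlier cycle of $U$ that passes through a vertex just removed from $R$.

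We show that all pairs $(U,R)$ can be computed at once. Suppose the walk is about to use link $c$. Let $I$ be the largest ideal not containing $c$, so that $U\subseteq I$. If some cycle of $I\setminus U$ met $R$, the first such cycle would use the first link of $Y\setminus U$ wherever it met $R$. It would therefore follow $R$ to its end and contain $c$, a contradiction.

Hence $R$ is found by following the first links of $Y\setminus I$ from $s$ to the tail of $c$. By (ii), $U$ is the downward closure of the cycles of $I$ that meet $R$.

The same argument applies when the walk has stopped, with $I$ the set of all cycles, since no link then remains at $t$. It shows that finally $R=Q$, and that $U$ is the downward closure $U^*$ of the cycles meeting $Q$. So the walk uses exactly the links of $U^*\cup Q$. We compute $(U,R)$ for each of these links in parallel, and sort the pairs by their number of links. This is fast.

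*Down iterations.* For each pair $(U,R)$, start a unit of deficit at $t$. Move it along the *last* outgoing link of $P\cup U$ at each vertex, until it first reaches a vertex $m$ of $R$. Call its path $L$, and set

$$V=\big(P\cup U\cup R[s,m]\big)\setminus L .\tag{1}$$

Here $R[s,m]$ is the part of $R$ from $s$ to $m$. If $L$ exists, then $V$ is a prefix. Indeed, (1) adds the next link to the prefix $P\cup U$ at some vertices and withdraws the last link at others.

Initially $L=P$ and $V=\emptyset$. We claim that each step of the walk preserves the existence of $L$, and adds to $V$ either nothing or one simple cycle. Let the step use link $c$ from $u$ to $u'$. There are four cases.

1. *$u'$ lies on neither $R$ nor $L$.* Then $L$, $m$ and $V$ are unchanged.

2. *$u'$ lies on $L$ but not on $R$.* Then $L$ now stops at $u'$. The set $V$ gains the cycle formed by $R[m,u]$, $c$ and $L[u',m]$. This cycle is simple because the old $L$ meets the old $R$ only at $m$.

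3. *$u'$ lies on $R$, and $m$ lies on $R[s,u']$.* A loop $C$ is erased. The last links change only at vertices of $C$, so $L$ is unchanged and $V$ gains $C$.

4. *$u'$ lies on $R$, and $m$ comes after $u'$.* A loop $C$ through $m$ is erased. Now $L$ continues from $m$ along $C$ to $u'$. In (1), the links of $C[u',m]$ pass from $R$ to $U$, while those of $C[m,u']$ are added to $U$ and withdrawn by $L$. So $V$ is unchanged.

This proves the claim. At the end $R=Q$ contains $t$, so $V=P\cup U^*\cup Q$.

All the sets $V$ can be computed in parallel by following pointers. List their nonempty successive differences. Then list the cycles outside $U^*$ in their original order. These last cycles do not meet $Q$, so the result is a schedule. **Q.E.D.**

**Proof of Proposition 2:** We may assume that $v$ has an arc. In the given schedule, the line of $v$ is a loop at the root. Subdivide the links of the other lines by inserting the arcs of $v$. Split the true line of $v$ into its first link and the remaining path.

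If $v$ is a person, replace the loop by the first link, and put the remaining path at the end of the sequence. If $v$ is an object, replace the loop by the first link, and put the remaining path at the beginning. In both cases the sequence is compatible. Apply Lemma 3 to the portion extending from one path to the other. **Q.E.D.**

Call an arc *interior* if it is the first choice of neither of its ends. Deleting arcs never creates interior arcs.

**Lemma 4:** If $G$ has no interior arcs, a schedule can be computed fast.

**Proof:** Schedules of the connected components can be merged fast. Label each cycle by the last link leaving the root that has appeared so far in its own schedule, using $0$ if there is none. Then sort stably by label.

Since every arc is a first choice, each component has no more arcs than nodes, and so has at most one cycle. Deleting at most two nodes therefore breaks a nontrivial component into components of at most half its size. Such nodes can be found by trying all pairs. Solve the smaller components in parallel, merge, and restore the deleted nodes by Proposition 2. The recursion has depth $O(\log N)$. **Q.E.D.**

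## 4. Approximate Complementary Slackness and Scaling

A *state* consists of a flow $x_e\ge0$ for each arc and a number $y_v\in[0,1]$ for each node. It gives every link a *level*. The first link of $v$ has level $y_v$. On passing through $e$, the level falls by $x_e$ along the person's line and rises by $x_e$ along the object's line. Write $x(v)$ for the total flow on the arcs of $v$.

For an arc $e$ joining person $i$ and object $j$, define its *slack* by

$$r_e=y_j-y_i+(Bx)_e,\qquad (Bx)_e=x_e+\sum_{i\text{ prefers }f\text{ to }e}x_f+\sum_{j\text{ prefers }f\text{ to }e}x_f .\tag{2}$$

Let $\ell_e$ be the level of the person's leaving link. The person's line enters $e$ at level $\ell_e+x_e$. The object's line enters at level $\ell_e+r_e$ and leaves at level

$$h_e=\ell_e+x_e+r_e .$$

The state is *feasible* if $r\ge0$. Its *gap* is

$$\Gamma=\sum_e x_er_e=\tfrac12\sum_v x(v)^2+\sum_{\text{objects }j}y_j\,x(j)-\sum_{\text{persons }i}y_i\,x(i),\tag{3}$$

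which is convex in $x$.

Let $y^k$ be the indicator vector of the first $k$ nodes. A stable assignment of $G^k$, together with $y^k$, is a feasible state of gap zero. So $\Gamma$ measures the violation of complementary slackness.

Fix an integer $\kappa$ with $1\le\kappa\le\min\{N,A\}$, and put

$$T(\kappa)=\min\{N/\kappa,\ \sqrt{A/\kappa}\}.$$

Call rational arc weights $w$, of $O(\log A)$ bits each, *admissible* if

$$w_e\ge\kappa/A,\qquad \sum_e w_e\le2\kappa,\qquad w(v)\le 1/10\ \text{ for all }v .$$

They remain admissible on every subgraph. The next proposition is proved in Section 6.

**Proposition 3:** Given admissible weights and $y\in\{0,1\}^N$, one can compute in time $\tilde O(T(\kappa))$, with polynomially many processors, a feasible state $(x,y)$ such that

$$x_er_e\ge w_e\ \text{ for all }e,\qquad \Gamma\le8\kappa,\qquad x(v)\le3\ \text{ for all }v.\tag{4}$$

In the rest of this section, $y$ lies on a segment joining two consecutive vectors of $y^0,\dots,y^N$. Call a person present if $y_i=1$, and an object present if $y_j=0$. These are the nodes present at some stage, which we denote by $k$.

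For a feasible state define

$$\psi_e(\gamma)=(\ell_e-\gamma)_++(h_e-\gamma)_+-(\ell_e+x_e-\gamma)_+-(\ell_e+r_e-\gamma)_+ .\tag{5}$$

This is the sum of $(z-\gamma)_+$ over the levels $z$ leaving $e$, minus the sum over those entering $e$. The function $\psi_e$ is nonnegative, vanishes outside $[\ell_e,h_e]$, and has integral $x_er_e$.

Given $0\le\alpha<\beta\le1$, the *window graph* $H$ consists of the arcs of $G^k$ satisfying

$$\ell_e+x_e>\alpha\qquad\text{and}\qquad \ell_e+r_e<\beta .\tag{6}$$

A present person is *full* if the last level on his line is at most $\alpha$. A present object is full if its last level is at least $\beta$. If an arc of $G^k$ is not in $H$, then one of its ends is full and prefers all its arcs in $H$ to that arc.

**Lemma 5:** For a feasible state, let $E=1+2\Gamma/(\beta-\alpha)^2$. An assignment of $G^k$ that no arc of $H$ blocks leaves at most $E$ full nodes unassigned. For two such assignments, the sets of assigned nodes differ in at most $4E$ nodes.

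**Proof:** Put $\Delta=\beta-\alpha$ and $\varphi(z)=\big((z-\alpha)_+-(z-\beta)_+\big)/\Delta$. Let $M$ be such an assignment, and let $W=W(k,M)$. Define the *error* of a link of level $z$ to be $(1-\varphi(z))^2$ if it is in $W$, and $\varphi(z)^2$ otherwise.

Let $Z_e$ be the total error of the links leaving $e$ minus that of the links entering $e$. Let $S_e$ be the corresponding difference for $\varphi^2$. Let $\xi_e\ge0$ be the fall of $\varphi$ along the person's line at $e$, and let $\xi'_e\ge0$ be its rise along the object's line. Since

$$\varphi(z)^2=\frac2{\Delta^2}\int_\alpha^\beta(z-\gamma)_+\,d\gamma-\frac2\Delta(z-\beta)_+ ,$$

we obtain from (5)

$$S_e=\frac2{\Delta^2}\int_\alpha^\beta\psi_e(\gamma)\,d\gamma-\frac2\Delta\psi_e(\beta),\qquad \xi_e-\xi_e'=\frac{\psi_e(\beta)-\psi_e(\alpha)}\Delta .\tag{7}$$

If $e\in M$, then $Z_e=S_e-2\big(\varphi(h_e)-\varphi(\ell_e+x_e)\big)\le S_e$.

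If $e\notin M$, then $Z_e=S_e+2a\xi_e-2b\xi'_e$. Here $a,b\in\{0,1\}$ indicate whether the person's and the object's links at $e$ belong to $W$. When $(a,b)=(1,0)$, the arc blocks $M$, so it violates (6), and $\xi_e=0$ or $\xi'_e=0$.

In every case $Z_e\le S_e+2(\xi_e-\xi'_e)_+$. By (7), this is at most $2x_er_e/\Delta^2$.

The sum of the $Z_e$ is the total error of the last links of the lines minus that of the first links. The first links have total error at most $1$, since at most one $y_v$ is fractional. So the last links have total error at most $E$.

A full unassigned node contributes $1$ to this total, which proves the first claim. For a present node, membership of its last link in $W$ determines whether it is assigned. The second claim therefore follows from the triangle inequality for the Euclidean norm. **Q.E.D.**

We now narrow the window repeatedly. This plays the role of reducing $\varepsilon$ in cost scaling.

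**Proposition 4:** Suppose we are given admissible weights, a feasible state with $\Gamma\le9\kappa$, and a window with $\beta-\alpha\ge1/80$. In time $\tilde O(T(\kappa))$, with polynomially many processors, one can compute a set $D$ of $O(\kappa\log 2A)$ nodes and a stable assignment $M$ of $(G-D)^k$ such that

- each arc $e\notin M$ of the lower half of $G-D$ has $\ell_e>\alpha$;
- each arc $e\notin M$ of the upper half of $G-D$ has $h_e<\beta$.

**Proof:** Let $\Phi(G)=\sum_v(\deg v-1)_+$. This is the number of links not incident to the root.

Arcs of a window graph satisfy $\ell_e<\beta$ and $h_e>\alpha$, by (6) and $r_e\ge0$. Levels are monotone along each line. So if a node has two arcs in the window graph, every link of its line between them has level in $(\alpha,\beta)$. Consequently, for any feasible state, one of the windows $(0,\frac12)$ and $(\frac12,1)$ gives a graph $H$ with $\Phi(H)\le\Phi(G)/2$.

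Put $G_0=G$, and let $G_1$ be the given window graph. For $q\ge1$, apply Proposition 3 to $G_q$ and $y^k$, and let $G_{q+1}$ be a window graph that halves $\Phi$. After $O(\log 2A)$ steps $\Phi=0$, so the remaining arcs form an assignment $M$. Let $D$ consist of the nodes that were full at some step and are unassigned in $M$.

Every arc of $G^k$ outside $M$ was dropped at some step. One of its ends was then full and preferred all its surviving arcs. That end either has a better arc in $M$ or lies in $D$. Hence $M$ is stable in $(G-D)^k$.

To bound $|D|$, choose for the analysis a stable assignment $M_q$ of each $G_q^k$, the last being $M$. Lemma 5 applies at step $q$ to both $M_q$ and $M_{q+1}$. Thus $O(\kappa)$ nodes are full at step $q$ and unassigned in $M_{q+1}$. Also $O(\kappa)$ nodes are assigned in $M_q$ but not in $M_{q+1}$. Every node of $D$ is of one of these two kinds for some $q$.

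Finally, let $e\notin M$ be in the lower half of $G-D$. If its person is assigned, he prefers $e$ to his arc $f\in M\subseteq G_1$, so $\ell_e\ge\ell_f+x_f>\alpha$. Otherwise he is present and unassigned. Since he is not in $D$, he is not full, and again $\ell_e>\alpha$. The upper half is symmetric. **Q.E.D.**

It remains to find a state for which both halves are small. This is where the lower bounds $x_er_e\ge w_e$ are used. They prevent too many arcs from crowding near one level.

**Proposition 5:** Suppose $G$ has $\sigma\ge1$ interior arcs. In time $\tilde O(T(\kappa))$, with polynomially many processors, one can compute a set $D$ of $O(\kappa\log 2A)$ nodes, a stage $k$, and a stable assignment of $(G-D)^k$ for which each half of $G-D$ has at most $3\sigma/4$ interior arcs.

**Proof:** *Mark* the interior arcs. Give them weight $\kappa/\sigma$, and give the other arcs weight $\kappa/A$. At most $40\kappa$ nodes have $w(v)>1/10$. Put these nodes in $D$ and delete their arcs. The weights are now admissible.

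Apply Proposition 3 to $y^0,\dots,y^N$ in parallel. Divide the segment between each two consecutive states into $1200$ equal parts. All levels lie in $[-3,4]$, so along the resulting sequence of states each level changes by at most $\delta=1/160$ per step.

Every state of the sequence is feasible and has $x_er_e\ge w_e$. This is because $r$ is affine in $(x,y)$ and the set $\{(a,b):a>0,\ ab\ge w_e\}$ is convex. On each segment only one $y_v$ varies, so (3) and (4) give $\Gamma\le8\kappa+3/4\le9\kappa$.

Fix one of these states. If $z_v$ is the last level on the line of $v$, summing (5) along the lines gives

$$\Psi(\gamma):=\sum_e\psi_e(\gamma)=\sum_v\big[(z_v-\gamma)_+-(y_v-\gamma)_+\big].$$

For $y_v\in\{0,1\}$, the term $(y_v-\gamma)_+$ is affine on $[0,1]$. So adding at most one term $(y_v-\gamma)_+$ to $\Psi$ gives a nonnegative convex function on $[0,1]$, whose integral is at most $10\kappa$.

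A convex function is at most its average over an interval centered at the point. Hence $\Psi\le20\kappa$ on $[\frac14,\frac34]$.

Take $\alpha=\frac12-\delta$ and $\beta=\frac12+\delta$. The integral of $\Psi$ over $[\alpha,\beta+\delta]$ is at most $60\delta\kappa$. Each marked arc with $[\ell_e,h_e]$ inside this interval contributes at least $\kappa/\sigma$. Therefore

$$\#\{\text{marked }e:\ \ell_e>\alpha,\ h_e<\beta+\delta\}\le\sigma/2 .\tag{8}$$

Choose the first state in the sequence for which at most $3\sigma/4$ marked arcs have $h_e<\beta$. One exists, because $h_e\ge1$ when $y=y^N$. We claim that at most $3\sigma/4$ marked arcs have $\ell_e>\alpha$ in this state.

If it is the initial state, then $\ell_e\le0$ for all $e$. Otherwise more than $3\sigma/4$ marked arcs had $h_e<\beta$ in the preceding state. So fewer than $\sigma/4$ now have $h_e\ge\beta+\delta$, and the claim follows from (8).

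Apply Proposition 4 to this state, and add the nodes it deletes to $D$. The arcs of $M$ are first choices in both halves. So every interior arc of either half is a marked arc outside $M$, and the two counts just obtained complete the proof. **Q.E.D.**

## 5. The Algorithm and Its Complexity

Fix $\kappa=\lceil\min\{N^{1/2},A^{1/3}\}\rceil$, so that $T(\kappa)\le\kappa$. The following recursive procedure returns a schedule of $G$.

**Step 1:** (Base case) If $G$ has no interior arcs, apply Lemma 4 and stop.

**Step 2:** (Find the middle of the run) Compute $D$, $k$ and $M$ by Proposition 5.

**Step 3:** (Solve the halves) Apply the procedure to the two halves of $G-D$ in parallel. Join the results by Lemma 2.

**Step 4:** (Restore the deleted nodes) Apply Proposition 2 to the nodes of $D$, one at a time.

**Proposition 6:** For a bipartite graph with strict rankings, the person-optimal stable assignment can be computed deterministically on a PRAM in time $\tilde O(\min\{N^{1/2},A^{1/3}\})$, with a number of processors polynomial in $A$.

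**Proof:** By Proposition 5 the recursion has depth $O(\log 2A)$, so there are polynomially many calls. Each call is on a subgraph of the input.

In one call, Step 2 takes time $\tilde O(T(\kappa))$. Step 4 consists of $O(\kappa\log 2A)$ fast computations. The remaining work outside the recursive calls is fast. Calls of equal depth run simultaneously, so the total time is $\tilde O(\kappa)$.

The assignment is read from the schedule by one transitive closure, as described after Proposition 1. **Q.E.D.**

The schedule also describes all other stable assignments of $G$. They correspond to the ideals that contain the first link of every person and of no object.

## 6. Proof of Proposition 3

We give one method for each term of $T(\kappa)$. By (2), $r_e+1$ is at least the flow on the arcs that a given end of $e$ ranks at or above $e$. Hence every state satisfies

$$\sum_{e\text{ at }v}x_er_e\ \ge\ \tfrac12x(v)^2-x(v).\tag{9}$$

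### A Multiplicative Relaxation Method

Let $\eta=1/20$ and $\varepsilon=\kappa/(6N)$, and write $r'_e(x)=r_e(x)-\varepsilon$. Starting from $x^0=w$, we generate positive vectors $x^t$ satisfying

$$x^t_e\big(1+\eta\,r'_e(x^t)\big)=x^{t-1}_e+\eta\,w^t_e\qquad\text{for some }w^t_e\in[w_e,2w_e].\tag{10}$$

Sum (10) over the arcs at $v$ and use (9). With $\lambda=x^t(v)$, we obtain

$$\lambda+\eta\big(\tfrac12\lambda^2-\tfrac76\lambda\big)\le x^{t-1}(v)+\eta/5 .$$

If $\lambda>3$, the left side exceeds $3+\eta$. So $x^t(v)\le3$ by induction.

To carry out a step, put $c=x^{t-1}+\frac32\eta w$. Consider the map that sends $u\ge0$ to the vector with components $c_e/(1+\eta r'_e(u))$. Its denominators are at least $0.94$, and $c(v)\le4$ for all $v$. In the norm $\max_e|u_e|/c_e$, its Lipschitz constant is therefore at most $8\eta/0.94^2<1/2$.

Its fixed point satisfies (10) with $w^t=\frac32w$. Since $w_e\ge1/A$, it suffices to perform $O(\log 2A)$ iterations with numbers of $O(\log 2A)$ bits. Thus each step is fast.

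Let $\bar x$ be the average of $x^1,\dots,x^J$, where $J=\lceil\ln(3A)/(\eta\varepsilon)\rceil$. Divide (10) by $x_e^t$ and use $a-1\ge\ln a$. This gives

$$r'_e(x^t)\ge\frac{w_e}{x^t_e}+\frac1\eta\ln\frac{x^{t-1}_e}{x^t_e}.$$

Average over $t$, using the convexity of $1/x$ and the bounds $x^0_e\ge1/A$ and $x_e^J\le3$. We get $r'_e(\bar x)\ge w_e/\bar x_e-\varepsilon$. That is, $\bar x_e\,r_e(\bar x)\ge w_e$.

Summing (10) over all arcs and steps gives

$$\sum_{t=1}^J\sum_e x^t_e\,r'_e(x^t)\le4\kappa J+2\kappa/\eta\le6\kappa J .$$

By the convexity of (3), the gap of $\bar x$ is at most $6\kappa+\frac32\varepsilon N\le8\kappa$. This proves (4) in time $\tilde O(N/\kappa)$.

### A Continuation Method

Put $\tau=\sqrt{\kappa/A}$. Start with $y_i=0$ for persons, $y_j=1$ for objects, and $x=2w$. Then $1\le r_e\le1.4$, so $2w_e\le x_er_e\le3w_e$.

We move $y$ to its target in $\lceil32/\tau\rceil$ equal steps, holding the products $x_er_e$ constant up to a small error. The errors will be small enough that these products stay in $[w_e,4w_e]$. Then (9) gives $x(v)\le3$ throughout, and the final state satisfies (4). We must show that one step is fast.

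Let $y$ change by $\dot y$, where $\|\dot y\|_\infty=\nu\le\tau/32$. Write the new flows and slacks as $x_e(1+a_e)$ and $r_e(1+b_e)$. We need

$$r_eb_e=\dot y_j-\dot y_i+\big(B(xa)\big)_e,\qquad a_e+b_e=g_e,\tag{11}$$

with $g=-ab$. Products of vectors are taken componentwise.

For given $g$, the linear system (11) has a unique solution. Indeed, by (3), the symmetric part of $B+\operatorname{diag}(r_e/x_e)$ is positive definite. We estimate this solution in a norm defined by a random walk.

Let $\zeta$ be the resulting change in the levels. Let $d_e$ be its value on the person's link entering $e$, minus its value on the object's link entering $e$. Put

$$\theta_e=\frac{x_e}{x_e+r_e},\qquad \chi_e=\frac{x_er_e\,g_e}{x_e+r_e}.$$

The first equation of (11) reads $r_eb_e=x_ea_e-d_e$. Hence

$$a_e=\frac{d_e}{x_e+r_e}+(1-\theta_e)g_e,\qquad b_e=-\frac{d_e}{x_e+r_e}+\theta_eg_e,\qquad x_ea_e=\theta_ed_e+\chi_e .\tag{12}$$

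Consider the following backward random walk on links. From a link leaving $e$, the walk *visits* $e$. It then moves to the entering link of the same line with probability $1-\theta_e$, and to that of the other line with probability $\theta_e$. It stops at a link leaving the root. Since $0<\theta_e<1$, its expected length is finite.

For $f\ge0$, let $\mathcal E[f]$ be the expected sum of $f_e$ over all visits, maximized over the starting link. Define the norm

$$\|u\|=\mathcal E[\,x\,r\,u^2\,]^{1/2}.$$

Since $x_er_e\ge\tau^2$, we have $|u_e|\le\|u\|/\tau$ and $x_e+r_e\ge2\tau$.

By the last equation of (12), the value of $\zeta$ on a link leaving $e$ equals its expected value at the next link of the walk, plus or minus $\chi_e$. At the end of the walk $|\zeta|\le\nu$. Therefore

$$|\zeta|\le\rho:=\nu+\mathcal E[\,|\chi|\,]$$

on all links.

The variance of the next value is $\theta_e(1-\theta_e)d_e^2$. So a visit to $e$ increases the expectation of $\zeta^2$ by at least $\theta_e(1-\theta_e)d_e^2-2\rho|\chi_e|$. Summing over the walk gives

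$$\Big\|\frac d{x+r}\Big\|^2=\mathcal E\big[\theta(1-\theta)d^2\big]\le\nu^2+2\rho\,\mathcal E[\,|\chi|\,]\le2\rho^2 .$$

Suppose now that $g=-uu'$. The Cauchy–Schwarz inequality gives $\mathcal E[\,|\chi|\,]\le\|u\|\|u'\|/(2\tau)$. Also $\|g\|\le\|u\|\|u'\|/\tau$. From (12),

$$\max\{\|a\|,\|b\|\}\le2\nu+2\|u\|\|u'\|/\tau .\tag{13}$$

By (13), the map $(u,u')\mapsto(a,b)$ sends the ball $\max\{\|u\|,\|u'\|\}\le\tau/8$ into itself. To compare two images, write

$$uu'-\tilde u\tilde u'=(u-\tilde u)u'+\tilde u(u'-\tilde u'),$$

and apply (13) with $\nu=0$ to each term. This shows that the map contracts distances on the ball by a factor $1/2$.

Its fixed point has $|a_e|,|b_e|\le1/8$ and $(1+a_e)(1+b_e)=1$. So the new flows and slacks are positive, and their products are unchanged.

To compute the step, invert the matrix of (11) once and iterate the map $O(\log 2A)$ times from zero, in exact arithmetic. With a common denominator, each iteration at most doubles the length of the numbers and adds a polynomial amount. The lengths therefore remain polynomial.

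Finally, round $x$ to $O(\log 2A)$ bits and recompute $r$ from (2). Flows and slacks lie between $1/(7A)$ and $7$. So the precision can be chosen to keep them positive and to change each product by at most $w_e/\lceil32/\tau\rceil$. Each step is fast, and the total time is $\tilde O(\sqrt{A/\kappa})$. **Q.E.D.**

## 7. Nonlinear Network Flow Problems

We return to the setting of [1]. Consider a directed network with integer flow bounds $0\le f_{ij}\le c_{ij}$, integer demands $s_i$, and surpluses

$$g_i=\sum_jf_{ji}-\sum_jf_{ij}-s_i .$$

Let $U=\sum c_{ij}$. Assume that every capacity is positive and every node has an incident arc. Assume also that $-\sum_jc_{ij}\le s_i\le\sum_jc_{ji}$, which is necessary for feasibility.

Measure prices in units of $\varepsilon$, and restrict them to $\{0,\dots,K\}$. In place of a cost, each arc has a nondecreasing function $T_{ij}$, given by a table of integers. It specifies the price at $i$ at which shipping to $j$ breaks even. Linear costs are the case $T_{ij}(p)=p+a_{ij}$.

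**Proposition 7:** In time $\sqrt U$ times a polylogarithmic function of $U$, $K$ and the input length, and with a number of processors polynomial in these quantities, one can compute prices and an integer flow within the bounds such that

$$f_{ij}<c_{ij},\ p_j<K\ \Rightarrow\ p_i\le T_{ij}(p_j+1),\tag{14a}$$

$$f_{ij}>0,\ p_i<K\ \Rightarrow\ p_i+1\ge T_{ij}(p_j),\tag{14b}$$

$$g_i>0\ \Rightarrow\ p_i=K,\qquad g_i<0\ \Rightarrow\ p_i=0 .\tag{14c}$$

**Proof:** Make one person for each unit of capacity. Make $s_i+\sum_jc_{ij}$ objects at each network node $i$. There are at most $3U$ persons and objects in all.

Join a person of arc $(i,j)$ to every object at $i$ and at $j$, by one arc for each price $p$. The person values such an arc at $p$ if the object is at $i$, and at $T_{ij}(p)$ if it is at $j$. Persons prefer smaller values, and objects prefer larger prices. Break ties arbitrarily, and compute a stable assignment by Proposition 6.

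Let $f_{ij}$ be the number of persons of $(i,j)$ assigned at $j$. Let $p_i$ be the least price held by an object at $i$. An unassigned object counts as price $0$, and $p_i=K$ if there are no objects at $i$.

If $p_j<K$, some object at $j$ would accept any arc of price $p_j+1$. By stability, every person of $(i,j)$ is then assigned an arc of value at most $T_{ij}(p_j+1)$. A person assigned at $i$ has value at least $p_i$, which gives (14a). The same argument with the ends exchanged gives (14b).

Regard an unassigned person of $(i,j)$ as located at $i$. Then $g_i$ is the number of persons at $i$ minus the number of objects there. If $g_i>0$, some person at $i$ is unassigned, and stability forces $p_i=K$. If $g_i<0$, some object at $i$ is unassigned, so $p_i=0$. **Q.E.D.**

If the demands sum to zero and no computed price equals $K$, then (14c) shows that all surpluses vanish. For linear costs, (14a) and (14b) are then the $\varepsilon$-complementary slackness conditions of [1].
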